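# The Price of Not Knowing g in g-Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The *g-regret* of a bandit algorithm is the expected sum of $g(\Delta_t)$, where $\Delta_t$ is the sub-optimality gap at round $t$. With $K$ unrelated arms, standard algorithms are known to be optimal for many functions $g$ at once, without being told $g$. We ask when this is possible, and what ignorance of $g$ costs when it is not. We answer for linear bandits with a signal of constant strength and an arbitrary compact arm set. Up to factors polynomial in the dimension and in $\log T$, the best competitive ratio over all non-decreasing $g$ at horizon $T$ is $\omega(T^{-1/2})^{-2}$. Here $\omega(x)$ is the largest normalized diameter of a set of $x$-optimal arms, which for the unit ball of a norm is essentially the inverse of the modulus of convexity. The price is therefore polylogarithmic for finite sets and polytopes, and it is $T^{1/p}$ for $\ell_p$ balls with $p\ge2$. For convex $g$ it is polylogarithmic on every arm set. On the Euclidean ball, it is $T^{1/6}$ for concave $g$ and $T^{25/324}$ for monomials. These results follow from a description of the attainable distributions of gaps, which also gives a formula for the minimax $g$-regret.

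## 1. Introduction

Cumulative regret treats one mistake of size $1$ and a hundred mistakes of size $1/100$ as equally bad. To model agents who feel otherwise, Mussi and Metelli (2025) introduced the *g-regret*
$$\mathbb E\Big[\sum_{t=1}^T g(\Delta_t)\Big],$$
where $g$ describes how a gap is perceived. Their main finding is that in $K$-armed bandits the learner does not need to know $g$. Up to constants, `UCB1` is instance-optimal for every $g$ with $g(0)=0$, and `MOSS` is minimax optimal for every monomial $g(\Delta)=\Delta^\alpha$, with rate $T^{1-\alpha/2}$ when $\alpha<2$.

This is a useful property, since a designer rarely knows how users perceive mistakes. It is natural to ask *which feature of the problem makes $g$ irrelevant, and how much is lost by not knowing $g$ when that feature is absent*. We show that the feature is the possibility of a near-tie between distant arms. The following informal example shows what happens without it.

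**Example 1.** *Consider a linear bandit on the unit circle. An arm at a small angle $\phi$ from the optimum has a gap of order $\phi^2$, and it gives information of order $\phi^2$ about the optimal direction. To find an $\varepsilon$-optimal arm, the learner must therefore play arms whose gaps add up to about $1/\varepsilon$. It can do so with $1/\varepsilon$ very bad pulls or with $1/\varepsilon^2$ slightly bad ones. An agent who counts all gaps above $\varepsilon$ prefers the first plan, and an agent who counts only large gaps prefers the second. The traditional regret does not distinguish between the two.*

**Original Contributions.** We define the *price of not knowing $g$* as the best ratio that one algorithm can guarantee against algorithms tuned to $g$. We determine it for every compact arm set in $\mathbb R^d$, up to factors polynomial in $d$ and $\log T$.

- In Section 2, we define the price and the geometric modulus $\omega$ that governs it.
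- In Section 3, we characterize how many mistakes of each size an algorithm must make, jointly over all sizes (Theorems 1 and 2). We deduce a formula for the minimax $g$-regret (Theorem 3).
- In Section 4, we prove the main result: the price over all non-decreasing $g$ is $\omega(T^{-1/2})^{-2}$ (Theorem 4). Convex functions never carry a polynomial price (Theorem 5). For $\ell_p$ balls, we find the exact exponents for monomials and for concave functions (Theorem 6). In particular, no algorithm on these sets can play the role that `MOSS` plays for $K$ arms.

Appendices A and B contain the complete proofs for Sections 3 and 4. Appendix C proves two geometric lemmas.

## 2. The Price of Not Knowing g

### 2.1 Setting and Definition

Let $d\ge2$, and let $T\ge3$ be a known horizon. The arm set $\mathcal A\subset\mathbb R^d$ is compact and is not contained in an affine hyperplane. Let $\mathcal F$ be the space of affine functions on $\mathbb R^d$, with the seminorm
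$$\|f\|:=\max_{\mathcal A}f-\min_{\mathcal A}f .$$
An instance is a mean-reward function in
$$\mathcal M:=\{\mu\in\mathcal F:\ 1/2\le\|\mu\|\le1\}.$$
At round $t$ the learner plays $A_t\in\mathcal A$ and observes $\mu(A_t)$ plus independent $\mathcal N(0,1)$ noise. The gap of an arm is $\Delta_\mu(a):=\max_{\mathcal A}\mu-\mu(a)$, so $\mu\in\mathcal M$ says that the largest gap lies in $[1/2,1]$. When $\mathcal A$ is the vertex set of a simplex, this is the Gaussian bandit with $K=d+1$ unrelated arms.

Let $\mathcal G$ be the set of non-decreasing functions $g:[0,1]\to[0,1]$ with $g(0)=0$. We set $g(x):=g(1)$ for $x>1$. For an algorithm $\mathfrak A$, write
$$R_g(\mathfrak A):=\sup_{\mu\in\mathcal M}\mathbb E_\mu\Big[\sum_{t=1}^Tg(\Delta_\mu(A_t))\Big],\qquad R_g^*:=\inf_{\mathfrak A}R_g(\mathfrak A).$$

**Definition 1** (Price of Not Knowing $g$)**.** *The price of a family $\mathcal H\subseteq\mathcal G$ is*
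$$\Pi(\mathcal H):=\inf_{\mathfrak A}\ \sup_{g\in\mathcal H}\ \frac{1+R_g(\mathfrak A)}{1+R^*_g}.$$
*We call the inner supremum the* ratio *of $\mathfrak A$ over $\mathcal H$.*

The lower bound on $\|\mu\|$ excludes instances in which all arms nearly tie. Remarks 1 and 2 in Appendix A.1 explain its role and show that the intercept can be dropped for symmetric convex arm sets.

### 2.2 The Tie Modulus

Let $\mathcal C_\mu(x):=\{a\in\mathcal A:\Delta_\mu(a)\le x\}$ be the set of $x$-optimal arms. Its width in the direction $f\in\mathcal F$ is
$$W_\mu(f,x):=\max_{a,a'\in\mathcal C_\mu(x)}\big(f(a)-f(a')\big).$$

**Definition 2** (Tie Modulus)**.** *For $x\ge0$, let $\omega(x):=\max\{W_\mu(f,x):\|\mu\|=\|f\|=1\}$.*

The maximum exists by compactness. The function $\omega$ is non-decreasing, equals $1$ for $x\ge1$, and is invariant under affine changes of coordinates.

For $K\ge3$ unrelated arms, $\omega\equiv1$. For any finite set or polytope, $\omega(0)>0$. If $\mathcal A$ is the unit ball of a norm with modulus of convexity $\delta_{\mathcal A}$, the definitions give $\delta_{\mathcal A}(2\omega(x))\le2x$ and $\omega(\delta_{\mathcal A}(s))\ge s/2$.

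**Lemma 1.** *For $0<\varepsilon\le1$ and $x\ge\varepsilon$,*
$$\omega(\varepsilon)\ge\sqrt\varepsilon/8,\qquad \omega(x)\le23\sqrt{x/\varepsilon}\ \omega(\varepsilon).$$

For unit balls of norms, these are forms of results of Nordlander (1960) and Figiel (1976). Our proof in Appendix C needs neither convexity nor symmetry.

**Notation.** Put $\varepsilon_k:=2^{-k}$ and $J:=\lceil\log_2(64T)\rceil$. When $\mu\in\mathcal M$ and $f$ are understood, we write $W_k:=W_\mu(f,\varepsilon_k)$, so that $W_0=\|f\|$. The letter $C$ denotes universal constants.

## 3. Worst-Case Analysis

We describe an algorithm by its *mistake profile*
$$N(x):=\sup_{\mu\in\mathcal M}\mathbb E_\mu\big[\#\{t\le T:\Delta_\mu(A_t)>x\}\big].$$
The following condition turns out to decide which profiles are attainable.

**Definition 3** (Sufficient Schedule)**.** *A* schedule *is a sequence of reals $n_0,\dots,n_L\ge1$ with $L\le J$. It is* sufficient *if, for all $\mu\in\mathcal M$, $f\in\mathcal F$ and $k\le L$,*
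$$\frac{W_k^2}{\varepsilon_k^2}\le\sum_{j=0}^kn_jW_j^2. \tag{1}$$

The left side is the information needed in direction $f$ to reach accuracy $\varepsilon_k$. The right side is the information supplied by $n_j$ pulls of $\varepsilon_j$-optimal arms, for each $j\le k$.

### 3.1 Lower Bound on Mistake Profiles

**Theorem 1** (Every Profile Is a Sufficient Schedule)**.** *Fix any algorithm and put $N_j:=N(\varepsilon_j/4)$. If $N_k<T/4$, then for all $\mu\in\mathcal M$ and $f\in\mathcal F$,*
$$\frac{W_k^2}{\varepsilon_k^2}\le256\sum_{j=0}^k(1+N_j)W_j^2 .$$

*Proof Sketch.* Perturb the instance by $\pm4\varepsilon_kf/W_k$. No arm is good for both perturbations, so the algorithm must detect one of them within about $4N_k$ rounds. Its profile limits the information it has collected by then. See Appendix A.1. □

### 3.2 Upper Bound for Scheduled Elimination

Algorithm 1 is phased elimination with two modifications. The phase lengths are an input, and each estimate uses the data of all phases so far.

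It relies on *barycentric spanners*. Every compact $\mathcal S\subset\mathbb R^d$ contains at most $d+1$ points such that each element of $\mathcal S$ is an affine combination of them with coefficients in $[-1,1]$. This is the existence theorem of Awerbuch and Kleinberg (2008), applied to $\mathcal S\times\{1\}$. Set
$$\chi:=2(d+1)(J+1)+4\log T,\qquad B:=65(d+1)^2\chi\le Cd^3\log T .$$

> **Algorithm 1** Scheduled elimination.
>
> **Require:** a schedule $n_0,\dots,n_L$. Set $\mathcal S_0\leftarrow\mathcal A$, and stop whenever $T$ rounds have elapsed.
>
> **For** $k=0,\dots,L$:
> 1. Choose a barycentric spanner $\mathcal B_k$ of $\mathcal S_k$.
> 2. Play each arm of $\mathcal B_k$ exactly $M_k:=\lceil64(d+1)\chi n_k\rceil$ times.
> 3. Let $\hat\mu_k\in\mathcal F$ be a least-squares fit to all rewards observed so far.
> 4. Set $\mathcal S_{k+1}\leftarrow\{a\in\mathcal A:\Delta_{\hat\mu_k}(a)\le\varepsilon_k\}$.
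>
> Play a maximizer of $\hat\mu_L$ in all remaining rounds.

**Theorem 2** (Every Sufficient Schedule Is Attainable)**.** *With a sufficient schedule, Algorithm 1 satisfies, simultaneously for all $g\in\mathcal G$,*
$$R_g\le1+B\sum_{k=0}^Ln_k\,g(4\varepsilon_k)+T\,g(\varepsilon_L/4).$$

*Proof Sketch.* Least squares makes the right side of (1) small when $f$ is the estimation error. Condition (1) then shows that the error varies little over nearly optimal arms. See Appendix A.2. □

The schedule $n_k=4^k$ is always sufficient, and it gives the usual elimination algorithm. A schedule $(n_0,1,\dots,1)$ with large $n_0$ is essentially explore-then-commit.

### 3.3 The Minimax g-Regret

For $g\in\mathcal G$, define
$$\Gamma_g:=\sup\ \min\Big\{Tg(\varepsilon_k),\ \min_{j\le k}\frac{g(\varepsilon_j)W_k^2}{\varepsilon_k^2W_j^2}\Big\},$$
where the supremum is over $\mu\in\mathcal M$, $f\in\mathcal F$ and $0\le k\le J$ with $W_k>0$. The learner either tolerates gaps of size $\varepsilon_k$ throughout, or buys the necessary information at the scale where $g$ makes it cheapest.

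**Theorem 3** (Minimax $g$-Regret)**.** *For every $g\in\mathcal G$,*
$$\frac{\Gamma_{g(\cdot/4)}}{256(J+1)}-1\ \le\ R_g^*\ \le\ 1+(BJ+1)\,\Gamma_{g(4\,\cdot)}.$$

*Proof Sketch.* For the lower bound, use $g(x)N(x)\le R_g$ in Theorem 1. For the upper bound, give every phase the same $g$-regret budget. See Appendix A.3. □

Call $g$ *doubling* if $g(2x)\le4g(x)$ for all $x$. Concave functions and monomials of degree at most $2$ are doubling. For such $g$, both $\Gamma_{g(\cdot/4)}$ and $\Gamma_{g(4\,\cdot)}$ are within a factor $16$ of $\Gamma_g$.

## 4. Analysis of the Price

### 4.1 General Transformation Functions

The minimax regret for a given $g$ depends on the widths in all directions and at all scales. The price depends on just one value of $\omega$.

**Theorem 4** (Price of Not Knowing $g$)**.** *For every arm set and every horizon,*
$$\frac{1}{Cd^3\log^2T}\cdot\frac1{\omega(T^{-1/2})^2}\ \le\ \Pi(\mathcal G)\ \le\ Cd^3\log^3T\cdot\frac1{\omega(T^{-1/2})^2}.$$
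*The lower bound already holds for the family of thresholds $g(\Delta)=\mathbb 1\{\Delta>x\}$. The upper bound is attained by Algorithm 1 with $n_k=4^k$ and $L=\lceil\frac12\log_2T\rceil$.*

*Proof Sketch.* An algorithm tuned to the threshold $x$ makes at most about $\omega(x)^2/x^2$ mistakes. An algorithm with ratio $\rho$ can therefore collect at most about $\rho\,\omega(x)^4/x^2$ information at scale $x$. By Lemma 1, this is largest at the finest scale $\varepsilon=T^{-1/2}$, up to a constant. Theorem 1 requires information $\omega(\varepsilon)^2/\varepsilon^2$, which forces $\rho$ to be about $\omega(\varepsilon)^{-2}$. See Appendix B.1. □

For a fixed arm set, Theorem 4 has three consequences.

- If some instance has two optimal arms, the price is polylogarithmic in $T$. This covers $K$-armed bandits, all finite arm sets, and all convex bodies that are not strictly convex.
- The price grows at least as a positive power of $T$ if and only if $\omega(x)=O(x^s)$ for some $s>0$. For unit balls, this is uniform convexity of power type.
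- By Lemma 1, the price never exceeds $\sqrt T$, up to logarithms. Theorem 6 shows that the Euclidean ball attains this rate.

Restricting to convex functions removes the effect of the geometry.

**Theorem 5** (Convex Functions)**.** *For every arm set, the algorithm of Theorem 4 has ratio at most $Cd^3\log^3T$ over the convex functions in $\mathcal G$.*

*Proof Sketch.* Multiplying the gap by $\lambda\ge1$ multiplies a convex cost by at least $\lambda$. By Lemma 1, it multiplies the information by at most $C\lambda$ in the hardest direction. Exploring with large gaps therefore cannot help. See Appendix B.1. □

### 4.2 Monomial and Concave Functions

Smaller families can also carry a polynomial price. We compute it under a regularity condition.

**Assumption 1** ($p$-Regular Arm Set)**.** *There are $p\in[2,\infty)$ and $c\ge1$ such that, for all $\mu\in\mathcal M$, $f\in\mathcal F$ and $0<\varepsilon\le x\le1$,*
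$$\omega(x)\ge x^{1/p}/c,\qquad W_\mu(f,\varepsilon)\le c\,(\varepsilon/x)^{1/p}\,W_\mu(f,x).$$

The unit $\ell_p$ ball satisfies this with $c$ depending only on $p$ (Lemma 3). We write $X\lesssim Y$ if $X\le C'(d\log T)^CY$, where $C'$ depends only on $p$ and $c$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. The monomial of degree $0$ is $\mathbb 1\{\Delta>0\}$.

**Theorem 6** (Exact Exponents)**.** *Let Assumption 1 hold and put $m:=2-2/p$. Then*
$$1+R^*_{(\cdot)^\alpha}\approx\begin{cases}T^{m/(m+\alpha)}&\text{if }0\le\alpha\le2/p,\\ T^{1-\alpha/2}&\text{if }2/p\le\alpha\le2,\\ 1&\text{if }\alpha\ge2.\end{cases}$$
*Moreover, $\Pi(\mathcal H)\approx T^\gamma$, where*
$$\gamma=\begin{cases}\dfrac{(4p-3)^2}{4(2p-1)^4}&\text{for the family of all monomials},\\[3mm] \min\Big\{\dfrac{p-1}{p(2p-1)},\dfrac1{3p-2}\Big\}&\text{for the concave functions in }\mathcal G,\\[3mm] 1/p&\text{for }\mathcal H=\mathcal G.\end{cases}$$

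*Proof Sketch.* The first claim evaluates Theorem 3. For the second, we show that the price of a doubling family is the minimax regret of one function, its *envelope* $\sup_{g\in\mathcal H}g/(1+R_g^*)$. We then apply Theorem 3 to the envelope. See Appendix B.2. □

On the Euclidean ball, the minimax $\sqrt{\cdot}$-regret is $T^{2/3}$, compared with $T^{3/4}$ for unrelated arms. The optimal strategy switches from explore-then-commit to elimination at $\alpha=1$, so the traditional regret lies exactly on the boundary between the two. Every algorithm loses a factor of about $T^{25/324}$ on some monomial, and some algorithm loses no more than this on any monomial.

## 5. Related Works

**Transformed Gaps.** The closest work is Mussi and Metelli (2025), which treats unrelated arms. The lenient regret of Merlis and Mannor (2021), studied for Gaussian processes by Cai et al. (2021), uses functions that vanish on small gaps. To our knowledge, the cost of adapting to an unknown $g$ in a structured bandit has not been characterized before.

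**Uniform-PAC Guarantees.** Dann et al. (2017) proposed bounding the number of $\varepsilon$-mistakes for all $\varepsilon$ at once. He et al. (2021) obtained $\tilde O(d^2/\varepsilon^2)$ mistakes in linear bandits. The schedule $n_k=4^k$ gives the same dependence on $\varepsilon$, and we claim no novelty for that guarantee. Our results determine which other profiles are possible. On the Euclidean ball, for example, $\tilde O(1/\varepsilon)$ mistakes are attainable for each $\varepsilon$ separately, but not for all $\varepsilon$ together.

**Geometry of Linear Bandits.** Rusmevichientong and Tsitsiklis (2010) showed that on strongly convex sets one can separate exploration from exploitation. Zhang et al. (2025) proved that explore-then-commit is optimal on ellipsoids for every signal strength. Wang (2026) obtained regret $O(d\sqrt T)$ for phased elimination on every compact set. The mechanism of Example 1 also underlies the $1/\varepsilon$ rate for identification on the sphere (Jedra and Proutiere, 2020). Curvature has further been exploited in adversarial and partially observed problems (Bubeck et al., 2018; Kirschner et al., 2020; Kerdreux et al., 2021). The idea that clearly sub-optimal arms can be worth playing for their information is central in Lattimore and Szepesvári (2017). None of these works varies $g$.

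**Trade-offs Between Objectives.** Known trade-offs include those between the regrets against different arms (Lattimore, 2015), between smoothness classes (Hadiji, 2019), and between regret and inference (Simchi-Levi and Wang, 2023; Ma et al., 2026). The last of these papers also measures information in units of regret, as our lower bound does. In our problem the instance class and the optimal arm are the same for all objectives, and the objectives differ only in how they weigh the same gaps.

## 6. Discussion and Conclusions

Whether a learner needs to know $g$ depends on the geometry of the arms. If distant arms can tie, the hardest instances can be resolved using nearly optimal arms, and all perceptions favor the same exploration. If they cannot, information must be bought with gaps, and different perceptions buy it at different scales. Table 1 collects the resulting exponents.

| Arm set | Convex $g$ | Monomial $g$ | Concave $g$ | All of $\mathcal G$ |
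|---|---|---|---|---|
| Finite set or polytope | $0$ | $0$ | $0$ | $0$ |
| Euclidean ball | $0$ | $25/324$ | $1/6$ | $1/2$ |
| $\ell_p$ ball, $2\le p<\infty$ | $0$ | $\frac{(4p-3)^2}{4(2p-1)^4}$ | $\min\{\frac{p-1}{p(2p-1)},\frac1{3p-2}\}$ | $1/p$ |

Table 1: The exponent of $T$ in the price of not knowing $g$. Lower and upper bounds match in every entry.

We have not determined the sharp dependence on $d$ or on $\log T$, and we have assumed a known horizon and a non-decreasing $g$. In particular, it remains open whether the price is bounded in $T$ for exactly those convex bodies that are not strictly convex.

## Appendix A. Proofs for the Worst-Case Analysis (Section 3)

### A.1 Lower Bound

*Proof of Theorem 1.* Let $a^*$ maximize $\mu$. The claim is trivial for constant $f$. By scaling $f$ and adding a constant, we may assume $\|f\|=1$ and $f(a^*)=0$. Then $W_0=1$, and $|f|\le W_j$ on $\mathcal C_\mu(\varepsilon_j)$.

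If $W_k\le16\varepsilon_k$, the term $j=0$ already proves the claim. Otherwise, put
$$\delta:=\frac{4\varepsilon_k}{W_k}<\frac14,\qquad \lambda:=\frac{3}{4\|\mu\|}\in\Big[\frac34,\frac32\Big],\qquad \nu:=\lambda\mu,\qquad \nu^\pm:=\nu\pm\delta f .$$
Since $\|\nu\|=3/4$, all of $\nu,\nu^+,\nu^-$ belong to $\mathcal M$.

Choose $a^\pm\in\mathcal C_\mu(\varepsilon_k)$ with $f(a^+)-f(a^-)=W_k$. For every arm $a$,
$$\Delta_{\nu^+}(a)+\Delta_{\nu^-}(a)\ge\nu^+(a^+)+\nu^-(a^-)-2\nu(a)\ge\delta W_k-2\lambda\varepsilon_k\ge\varepsilon_k. \tag{2}$$

Let $\tau:=\lfloor4N_k\rfloor+1$, so that $4N_k<\tau\le T$. Let $Y^\pm$ count the rounds $t\le\tau$ with $\Delta_{\nu^\pm}(A_t)>\varepsilon_k/4$. By (2), $Y^++Y^-\ge\tau$. Hence, for one sign $s$,
$$\mathbb E_\nu[Y^s]\ge\tau/2,\qquad\text{whereas}\qquad\mathbb E_{\nu^s}[Y^s]\le N_k<\tau/4 .$$
The laws of the first $\tau$ rounds under $\nu$ and $\nu^s$ are thus at total variation distance more than $1/4$. By Pinsker's inequality, their Kullback–Leibler divergence exceeds $1/8$. The chain rule for this divergence gives
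$$\frac18<\frac{\delta^2}2\,\mathbb E_\nu\Big[\sum_{t\le\tau}f(A_t)^2\Big]. \tag{3}$$

For $j<k$, an arm with $\Delta_\mu(a)\in(\varepsilon_{j+1},\varepsilon_j]$ has $f(a)^2\le W_j^2$ and $\Delta_\nu(a)>3\varepsilon_j/8$. Under $\nu$, such arms are played at most $N_j$ times in expectation. All remaining arms have $f(a)^2\le W_k^2$. Therefore (3) yields
$$\frac{W_k^2}{\varepsilon_k^2}=\frac{16}{\delta^2}\le64\Big(\sum_{j<k}N_jW_j^2+\tau W_k^2\Big).$$
Since $\tau\le4(1+N_k)$, the theorem follows. □

**Remark 1** (Vanishing signal)**.** *If all instances with $\|\mu\|\le1$ were allowed, the same argument with $\nu=0$ and $\delta=\varepsilon_k$ would give $1+N_k\ge\min\{T,4^k\}/16$. The schedule $n_k=4^k$ matches this on every arm set, because the proof of Theorem 2 does not use $\|\mu\|\ge1/2$. The worst case would then be a near-tie of all arms, and the geometry would be invisible.*

**Remark 2** (No intercept)**.** *Let $\mathcal A$ be convex and symmetric about the origin, and restrict $\mathcal M$ to linear functions. The intercept was needed above only to arrange $f(a^*)=0$. For linear $f$ with $\|f\|=1$, apply the proof instead to $f':=f-\frac{f(a^*)}{\mu(a^*)}\mu$, with widths $W_j'$. The coefficient of $\mu$ is at most $2$ in absolute value, so $|W_j'-W_j|\le2\varepsilon_j$. Also $a^*+\varepsilon_j(\mathcal A-a^*)\subseteq\mathcal C_\mu(\varepsilon_j)$, so $W_j\ge\varepsilon_j$. Hence $W_j'\le3W_j$ and $W_k^2/\varepsilon_k^2\le2W_k'^2/\varepsilon_k^2+8$. Theorem 1 thus holds with a larger universal constant, and so do the results derived from it.*

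### A.2 Upper Bound

*Proof of Theorem 2.* Fix $\mu\in\mathcal M$ with maximizer $a^*$. For the analysis, let all phases run to completion, even beyond round $T$.

The empirical mean of $b\in\mathcal B_j$ in phase $j$ is $\mu(b)+Z_{j,b}/\sqrt{M_j}$. We may take the variables $Z_{j,b}$ from an array of $(d+1)(J+1)$ independent standard Gaussians drawn in advance. Let $\mathcal E$ be the event that the sum of squares of the whole array is at most $\chi$. Since $\mathbb E[e^{Z^2/4}]=\sqrt2\le e^{1/2}$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le1/T$.

On $\mathcal E$, we prove by induction that
$$\mathcal C_\mu(\varepsilon_k)\subseteq\mathcal S_k\subseteq\mathcal C_\mu(4\varepsilon_k). \tag{4}$$
This is clear for $k=0$. Assume that it holds up to some $k\le L$, and let $f:=\hat\mu_k-\mu$.

By the definition of least squares, the vector $(\sqrt{M_j}f(b))_{j\le k,\,b\in\mathcal B_j}$ is an orthogonal projection of $(Z_{j,b})_{j\le k,\,b\in\mathcal B_j}$. Its squared norm is therefore at most $\chi$. The spanner property and Cauchy–Schwarz give $f(a)^2\le(d+1)\sum_{b\in\mathcal B_j}f(b)^2$ for $a\in\mathcal S_j$. Using the first inclusion in (4),
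$$\sum_{j\le k}n_jW_j^2\le4(d+1)\sum_{j\le k}n_j\sum_{b\in\mathcal B_j}f(b)^2\le\frac1{16}.$$
Sufficiency now implies $W_i\le\varepsilon_i/4$ for all $i\le k$.

Take an arm $a$ with gap $\Delta:=\Delta_\mu(a)$, and let $i\le k$ be the largest index with $\Delta\le\varepsilon_i$. Then $\varepsilon_i\le\max\{2\Delta,\varepsilon_k\}$, so
$$\big|\hat\mu_k(a^*)-\hat\mu_k(a)-\Delta\big|\le W_i\le\max\{\Delta/2,\ \varepsilon_k/4\}. \tag{5}$$
Applying (5) to all arms shows that $\Delta_{\hat\mu_k}(a^*)\le\varepsilon_k/4$. Inequality (5) then has three consequences.

- If $\Delta\le\varepsilon_k/2$, then $\Delta_{\hat\mu_k}(a)\le\varepsilon_k/4+\varepsilon_k/2+\varepsilon_k/4=\varepsilon_k$.
- If $\Delta>2\varepsilon_k$, then $\Delta_{\hat\mu_k}(a)\ge\Delta/2>\varepsilon_k$.
- If $\Delta>\varepsilon_k/4$, then $a$ does not maximize $\hat\mu_k$.

The first two prove (4) for $k+1$. The third, with $k=L$, shows that the final arm has gap at most $\varepsilon_L/4$.

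Phase $k$ lasts at most $(d+1)M_k\le Bn_k$ rounds, and on $\mathcal E$ each costs at most $g(4\varepsilon_k)$. The event $\mathcal E^c$ contributes at most $1$ to the expected $g$-regret. □

### A.3 The Minimax g-Regret

We record two facts. First, for every algorithm and every $g\in\mathcal G$,
$$g(x)\,(1+N(x))\le1+R_g(\mathfrak A). \tag{6}$$
Second,
$$\Gamma_g\ge g(1)\qquad\text{and}\qquad\Gamma_g\ge Tg(\varepsilon_J). \tag{7}$$
For the first inequality in (7), take $k=0$. For the second, take $k=J$ and a pair $(\mu,f)$ attaining $\omega(\varepsilon_J)$. Then $W_j\le1$ for all $j$, and Lemma 1 gives $W_J^2/\varepsilon_J^2\ge1/(64\varepsilon_J)\ge T$.

*Proof of Theorem 3.* **Lower bound.** Fix an algorithm with $R:=R_g(\mathfrak A)$, and a triple $(\mu,f,k)$ from the definition of $\Gamma_{g(\cdot/4)}$. We may assume $g(\varepsilon_k/4)>0$. If $N_k\ge T/4$, then $Tg(\varepsilon_k/4)\le4(1+R)$ by (6). Otherwise, Theorem 1 and (6) give
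$$\frac{W_k^2}{\varepsilon_k^2}\le256(J+1)(1+R)\max_{j\le k}\frac{W_j^2}{g(\varepsilon_j/4)}.$$
In both cases, the triple contributes at most $256(J+1)(1+R)$ to the supremum.

**Upper bound.** Write $\Gamma:=\Gamma_{g(4\,\cdot)}$. If $Tg(1)\le\Gamma$, any algorithm satisfies the bound. Otherwise, let $L$ be the largest $k\le J$ with $Tg(4\varepsilon_k)>\Gamma$, and set $n_j:=\Gamma/g(4\varepsilon_j)$ for $j\le L$. By (7), $L<J$ and $n_j\ge1$.

Take $k\le L$ and $(\mu,f)$ with $W_k>0$. The first term of the minimum defining $\Gamma$ exceeds $\Gamma$, so the second is at most $\Gamma$. This means that $W_k^2/\varepsilon_k^2\le n_jW_j^2$ for some $j\le k$. The schedule is therefore sufficient. Since $Tg(\varepsilon_L/4)\le Tg(4\varepsilon_{L+1})\le\Gamma$, Theorem 2 gives $R_g^*\le1+BJ\Gamma+\Gamma$. □

## Appendix B. Proofs for the Analysis of the Price (Section 4)

### B.1 General and Convex Functions

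Put $w_k:=\omega(\varepsilon_k)$, $Q_k:=w_k^2/\varepsilon_k^2$ and $L:=\lceil\frac12\log_2T\rceil$, so that $T\le4^L\le4T$. By Lemma 1, $w_L$ is within a universal factor of $\omega(T^{-1/2})$, and
$$Q_k\ge\frac{2^k}{64},\qquad \frac{w_j^2}{\varepsilon_j}\le529\,\frac{w_k^2}{\varepsilon_k}\quad(j\le k). \tag{8}$$
Apply Theorem 1 to a pair $(\mu,f)$ attaining $w_k$. For every algorithm and every $k$, we obtain
$$N_k\ge T/4\qquad\text{or}\qquad Q_k\le256\sum_{j\le k}(1+N_j)\,w_j^2. \tag{9}$$

*Proof of the lower bound in Theorem 4.* For $k\le L$, let $g_k(\Delta):=\mathbb 1\{\Delta>\varepsilon_k/4\}$, so that $R_{g_k}(\mathfrak A)=N_k$.

We first bound $R^*_{g_k}$, using the schedule $n_0:=1058\,Q_k\ge1$ and $n_1=\dots=n_k:=1$. For $\mu\in\mathcal M$ we have $W_i\le W_0\,\omega(2\varepsilon_i)$. Hence, for $i\le k$, Lemma 1 gives
$$\frac{W_i^2}{\varepsilon_i^2}\le W_0^2\cdot529\cdot\frac{2\varepsilon_i}{\varepsilon_k}\cdot\frac{w_k^2}{\varepsilon_i^2}\le n_0W_0^2 .$$
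The schedule is sufficient, and $g_k(\varepsilon_k/4)=0$. By Theorem 2 and (8),
$$1+R^*_{g_k}\le2+B(n_0+k)\le CBQ_k .$$

Now let an algorithm have ratio $\rho$ over $\{g_0,\dots,g_L\}$. Then $1+N_j\le C\rho BQ_j$ for all $j\le L$. Use (9) with $k=L$. In the first case,
$$T/4\le C\rho BQ_L\le4C\rho B\,T\,w_L^2 .$$
In the second case, by (8) and with larger constants,
$$\frac{w_L^2}{\varepsilon_L^2}\le C\rho B\sum_{j\le L}\frac{w_j^4}{\varepsilon_j^2}\le C\rho B(L+1)\frac{w_L^4}{\varepsilon_L^2}.$$
In both cases $\rho\ge w_L^{-2}/(CBL)$. □

*Proof of the upper bound in Theorem 4 and of Theorem 5.* The schedule $n_k=4^k$, $k\le L$, satisfies (1) through the term $j=k$. Let $U_g:=\max_{k\le L}4^kg(\varepsilon_k/4)$. We have $T\le4^L$, and $4\varepsilon_k=\varepsilon_{k-4}/4$ for $k\ge4$. So Theorem 2 gives, for this one algorithm and all $g\in\mathcal G$,
$$1+R_g\le CBL\,(1+U_g). \tag{10}$$

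To bound $U_g$, take any algorithm with worst-case $g$-regret $R$, and any $k\le L$ with $g(\varepsilon_k/4)>0$. In the first case of (9), inequality (6) gives $4^kg(\varepsilon_k/4)\le16(1+R)$. In the second case, multiply by $g(\varepsilon_k/4)/w_k^2$ and use (6):
$$4^kg(\varepsilon_k/4)\le256(1+R)\sum_{j\le k}\frac{g(\varepsilon_k/4)}{g(\varepsilon_j/4)}\cdot\frac{w_j^2}{w_k^2}.$$
For any $g\in\mathcal G$, each summand is at most $w_L^{-2}$. Thus $U_g\le CLw_L^{-2}(1+R_g^*)$.

If $g$ is convex, the first fraction is at most $\varepsilon_k/\varepsilon_j$, so by (8) each summand is at most $529$. Thus $U_g\le CL(1+R_g^*)$. Substituting these two bounds into (10) proves both claims. □

### B.2 Monomial and Concave Functions

**Lemma 2** (Envelope)**.** *Let $\mathcal H\subseteq\mathcal G$ be a non-empty family of doubling functions, and let $\bar g:=\sup_{g\in\mathcal H}g/(1+R_g^*)$. Then $\bar g\in\mathcal G$ is doubling, and $\Pi(\mathcal H)\approx1+R^*_{\bar g}$.*

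*Proof.* The first claim is immediate. Each $g\in\mathcal H$ satisfies $g\le(1+R_g^*)\bar g$, so the ratio of any $\mathfrak A$ is at most $1+R_{\bar g}(\mathfrak A)$.

Conversely, let $\mathfrak A$ have ratio $\rho\ge1$. By (6), $\bar g(x)N(x)\le\rho$ for all $x$. Splitting the gaps dyadically,
$$R_{\bar g}(\mathfrak A)\le\sum_{k<J}\bar g(\varepsilon_k)N(\varepsilon_{k+1})+T\bar g(\varepsilon_J)\le4J\rho+T\bar g(\varepsilon_J).$$
By (7) and Theorem 3, $Tg(\varepsilon_J)\le CJ(1+R_g^*)$ for every $g\in\mathcal H$. Hence $T\bar g(\varepsilon_J)\le CJ$. □

*Proof of Theorem 6.* Put $\kappa:=2/p$, so that $m=2-\kappa\in[1,2)$. Taking $x=1$ in the second condition of Assumption 1 shows that $\omega(\varepsilon)\le c\,\varepsilon^{1/p}$. The claim for $\mathcal H=\mathcal G$ now follows from Theorem 4.

For $j\le k$, Assumption 1 gives $W_k^2/W_j^2\le c^2(\varepsilon_k/\varepsilon_j)^\kappa$. A pair attaining $\omega(\varepsilon_k)$ has $W_k^2/W_j^2\ge c^{-4}(\varepsilon_k/\varepsilon_j)^\kappa$ for all $j\le k$. For doubling $g$, passing from the dyadic grid to the interval $[1/T,1]$ changes only constants. Theorem 3 therefore becomes
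$$1+R_g^*\approx1+\sup_{1/T\le\varepsilon\le1}\min\Big\{Tg(\varepsilon),\ \varepsilon^{-m}\inf_{\varepsilon\le x\le1}g(x)x^{-\kappa}\Big\}, \tag{11}$$
uniformly over doubling $g$.

Suppose that the envelope of a doubling family satisfies $\bar g(T^{-\xi})\approx T^{-\varphi(\xi)}$, uniformly for $\xi\in[0,1]$. Lemma 2 and (11) then give $\Pi(\mathcal H)\approx1+T^\gamma$, where
$$\gamma=\max_{0\le\xi\le1}\min\{1-\varphi(\xi),\ m\xi-\psi(\xi)\},\qquad \psi(\xi):=\max_{0\le\zeta\le\xi}\big(\varphi(\zeta)-\kappa\zeta\big). \tag{12}$$
It remains to compute $\varphi$ and $\gamma$ for the two families.

**Rates for monomials.** For $g=(\cdot)^\alpha$ with $\alpha\in[0,2]$, the infimum in (11) is attained at an endpoint. The minimum in (11) is then $\min\{T\varepsilon^\alpha,\varepsilon^{\alpha-2},\varepsilon^{-m}\}$. The first term is non-decreasing in $\varepsilon$ and the other two are non-increasing. It meets them at $\varepsilon=T^{-1/2}$ and $\varepsilon=T^{-1/(m+\alpha)}$, both of which lie in $[1/T,1]$. Hence
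$$1+R^*_{(\cdot)^\alpha}\approx T^{e(\alpha)},\qquad e(\alpha):=\min\Big\{1-\frac\alpha2,\ \frac m{m+\alpha}\Big\}.$$
The second expression attains the minimum exactly when $\alpha\le\kappa$.

For $\alpha>2$ we have $(\cdot)^\alpha\le(\cdot)^2$, and $1+R^*_{(\cdot)^2}\approx1$. This proves the first claim. It also shows that, up to $\approx$, the price of all monomials equals the price of those with $\alpha\in[0,2]$.

**Price of monomials.** Here $\varphi(\xi)=\min_{\alpha\in[0,2]}(e(\alpha)+\alpha\xi)$. Put $z:=\sqrt{m\xi}$ and $z_0:=2m/(m+2)\in[m/2,1)$.

The first branch of $e$ contributes $\min\{1,2\xi\}=\min\{1,2z^2/m\}$. For the second branch, the AM–GM inequality gives
$$\frac m{m+\alpha}+\alpha\xi\ge2z-z^2 .$$
Equality holds at $\alpha=m(1/z-1)$, which lies in $[0,2]$ when $z_0/2\le z\le1$. Moreover, $2z^2/m\le2z-z^2$ exactly when $z\le z_0$. Since $\varphi$ is non-decreasing and at most $1$, we obtain
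$$\varphi=\begin{cases}2z^2/m&\text{if }z\le z_0,\\ 2z-z^2&\text{if }z_0\le z\le1,\\ 1&\text{if }z\ge1.\end{cases}$$

Thus $\varphi-\kappa\xi$ equals $z^2$ on $[0,z_0]$. On $[z_0,1]$ it equals $2z-2z^2/m$, which is decreasing because $z_0\ge m/2$. So $\psi=\min\{z^2,z_0^2\}$ for $z\le1$.

The minimum in (12) is at most $0$ for $z\notin[z_0,1]$. On that interval it equals $\min\{(1-z)^2,\ z^2-z_0^2\}$, and the two terms cross at $z=(1+z_0^2)/2$. Since $z_0=(2p-2)/(2p-1)$,
$$\gamma=\frac{(1-z_0^2)^2}4=\frac{(4p-3)^2}{4(2p-1)^4}.$$

**Price of concave functions.** For $y\in[1/T,1]$, let $h_y(x):=\min\{x/y,1\}$. Every concave $g\in\mathcal G$ satisfies $g\ge g(y)h_y$, so $1+R_g^*\ge g(y)(1+R^*_{h_y})$. Since $h_y$ is itself concave, $\bar g(y)=1/(1+R^*_{h_y})$.

We evaluate (11) at $h_y$. The function $h_y(x)x^{-\kappa}$ is first non-decreasing and then decreasing, so its infimum is attained at an endpoint. The minimum in (11) is non-increasing for $\varepsilon\ge y$. For $\varepsilon\le y$, it equals $\min\{T\varepsilon/y,\ 1/(y\varepsilon),\ \varepsilon^{-m}\}$. The first term meets the others at $T^{-1/2}$ and $(y/T)^{1/(m+1)}$, both at least $1/T$, and it equals $T$ at $\varepsilon=y$. Hence
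$$1+R^*_{h_y}\approx\min\big\{T,\ \sqrt T/y,\ (T/y)^{m/(m+1)}\big\},\qquad \varphi(\xi)=\min\Big\{1,\ \frac12+\xi,\ \frac{m(1+\xi)}{m+1}\Big\}.$$

The breakpoints of $\varphi$ are $\xi_1:=(m-1)/2$ and $1/m$. On $[0,\xi_1]$, the function $\varphi-\kappa\xi$ is non-decreasing and $m\xi-\psi=\xi-1/2<0$. For $\xi\ge1/m$, we have $1-\varphi=0$. So only the interval $[\xi_1,1/m]$ matters. There, $1-\varphi=(1-m\xi)/(m+1)$, and $\varphi-\kappa\xi$ has slope $(m^2-2)/(m+1)$.

- If $m\ge\sqrt2$, then $m\xi-\psi=2\xi-\varphi$. The two terms in (12) cross at $\xi=1/2$, which gives $\gamma=\frac{2-m}{2(m+1)}=\frac1{3p-2}$.
- If $m\le\sqrt2$, then $\psi$ is constant and equal to $(m^2-2m+2)/2$. The crossing gives $\gamma=\frac{1-\psi}{m+2}=\frac{m(2-m)}{2(m+2)}=\frac{p-1}{p(2p-1)}$.

Finally, $m/(m+2)\le1/(m+1)$ exactly when $m\le\sqrt2$. In each case, $\gamma$ is therefore the smaller of the two expressions. □

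## Appendix C. Technical Lemmas

*Proof of Lemma 1.* We first prove an auxiliary claim.

**Claim.** *Let $\|f\|=1$ and $x>0$, and let $a,a'\in\mathcal C_\mu(x)$ satisfy $W:=f(a)-f(a')>0$. Put $S:=4x/W$, and suppose that $\|\mu+tf\|\ge r>0$ for $|t|\le S$. Then, for every integer $n\ge1$,*
$$\omega\Big(\frac{8x}{rn^2}\Big)\ge\frac W{2n}.$$

For each $t$, choose a maximizer $a_t$ of $\mu+tf$, and let $F(t):=f(a_t)$. Comparing $a_S$ with $a$ gives $F(S)\ge f(a)-x/S$. Comparing $a_{-S}$ with $a'$ gives $F(-S)\le f(a')+x/S$. Thus $F(S)-F(-S)\ge W/2$.

Split $[-S,S]$ into $n$ intervals of length $h:=2S/n$. On one of them, the increment of $F$ is at least $\ell_0:=W/(2n)$. As long as the increment is at least $2\ell_0$ and the length exceeds $h\ell_0$, replace the interval by the half with the larger increment.

This process ends with an interval $[t,t']$ whose increment $\ell$ lies in $[\ell_0,1]$. Under either stopping condition,
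$$(t'-t)\,\ell\le2h\ell_0=8x/n^2 .$$
Because $a_{t'}$ maximizes $\mu+t'f$, its gap under $\mu+tf$ is at most $(t'-t)\ell$. After normalizing $\mu+tf$, both $a_t$ and $a_{t'}$ are $8x/(rn^2)$-optimal, and their $f$-values differ by $\ell\ge\ell_0$. This proves the claim.

**First inequality.** Take any $f$ with $\|f\|=1$. Since $d\ge2$, some affine function lies outside the span of $f$ and the constants. Subtract from it a nearest multiple of $f$ and normalize. This gives $\mu$ with $\|\mu+tf\|\ge\|\mu\|=1$ for all $t$. The claim with $x=W=r=1$ and $n=\lceil\sqrt{8/\varepsilon}\rceil\le4/\sqrt\varepsilon$ yields $\omega(\varepsilon)\ge\sqrt\varepsilon/8$.

**Second inequality.** Take $\mu,f,a,a'$ attaining $W=\omega(x)$. If $W\ge8x$, then $S\le1/2$ and we may use $r=1/2$. The claim with $n=\lceil4\sqrt{x/\varepsilon}\rceil\le5\sqrt{x/\varepsilon}$ yields $W\le10\sqrt{x/\varepsilon}\,\omega(\varepsilon)$. If $W<8x$, then $W\le1$ and the first inequality give $W\le\sqrt{8x}\le23\sqrt{x/\varepsilon}\,\omega(\varepsilon)$. □

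**Lemma 3.** *For $2\le p<\infty$, the unit $\ell_p$ ball satisfies Assumption 1 with $c$ depending only on $p$.*

*Proof.* For $\mu(a)=a_1/2$, the two arms $((1-x)^{1/p},\pm x^{1/p},0,\dots,0)$ are $x$-optimal. Taking $f(a)=a_2/2$ gives $\omega(x)\ge x^{1/p}$.

For the second condition it suffices to treat $\|\mu\|=1$, because rescaling by a factor in $[1/2,1]$ changes $c$ by at most $2^{1/p}$. Let $a^*$ be the optimal arm, $\Phi(a):=\|a\|_p^p/p$ and $\theta:=\nabla\Phi(a^*)$. Then $\Delta_\mu(a)=(1-\langle\theta,a\rangle)/2$. By Taylor's formula,
$$D(u):=\Phi(a^*+u)-\Phi(a^*)-\langle\theta,u\rangle=(p-1)\sum_iu_i^2\int_0^1(1-t)\,|a_i^*+tu_i|^{p-2}\,dt .$$
As a function of $(a_i^*,u_i)$, the integral is continuous, positive away from the origin, and homogeneous of degree $p-2$. It is therefore comparable to $(|a_i^*|+|u_i|)^{p-2}$. Hence there is a constant $c_p$ with $D(\lambda u)\le c_p\lambda^pD(u)$ for all $\lambda\ge1$.

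Define $\lambda$ by $\lambda^p=x/((c_p+1)\varepsilon)$. It is enough to show that $W_\mu(f,\varepsilon)\le6W_\mu(f,x)/\lambda$. This is trivial if $\lambda<1$, so assume $\lambda\ge1$.

Let $a^*+u\in\mathcal C_\mu(\varepsilon)$. Then $0\le-\langle\theta,u\rangle\le2\varepsilon$ and $D(u)\le2\varepsilon$. Consequently,
$$\|a^*+\lambda u\|_p^p\le1+pD(\lambda u)\le s^p,\qquad s:=1+2c_p\lambda^p\varepsilon\le3 .$$
Both $a^*/s$ and $(a^*+\lambda u)/s$ are thus arms, and their gaps are at most $(s-1+2\lambda\varepsilon)/2\le x$. Their difference is $\lambda u/s$, so
$$|f(a^*+u)-f(a^*)|\le3W_\mu(f,x)/\lambda .$$
The triangle inequality completes the proof. □
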